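# EXACT PARETO OPTIMAL SOLUTIONS OF MULTIOBJECTIVE MULTICLASS SUPPORT VECTOR MACHINES

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we study the multiclass support vector machine of Tatsumi, Hayashida, Kawachi and Tanino, whose objectives are the $k(k-1)/2$ geometric margins between $k$ classes. Their iterative method reaches Pareto optimal margins in the limit of a sequence of second-order cone programming (SOCP) problems, under a closedness assumption together with a boundedness assumption. We show that, under either assumption alone, $2k-3$ SOCP problems give an exactly Pareto optimal solution. With neither assumption, $(k-1)^2$ problems give a classifier which is Pareto optimal in the closure of the model. Moreover, Pareto optimal margins can be approximated within $\delta$ in time polynomial in the input size and $\log(1/\delta)$. Finally, we show that the closure is needed: the original model has no Pareto optimal solution on an open set of data, and deciding whether it has one is NP-hard for three classes.

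**Key words:** *multiclass classification, support vector machine, geometric margin, multiobjective optimization, finite termination, NP-hardness*

**Mathematics Subject Classification:** *62H30, 90C25, 90C29, 90C60*

## 1 Introduction

An *all together* support vector machine (SVM) assigns an affine function to each class and labels a pattern by the largest value. Tatsumi, Hayashida, Kawachi and Tanino [11] observed that the standard machines of this kind do not maximize the true distances between the patterns and the discriminant hyperplanes. They proposed a multiobjective model with one such distance for each pair of classes. Their main result [11, Theorem 4.5] states that an iterative method, IMB, converges in objective value to a Pareto optimal solution. It assumes that certain sets of margin vectors are closed and that a bound on certain ratios is known, and it gives no bound on the number of SOCP problems. Their second method solves one SOCP problem, but needs a similar bound and ensures only weak Pareto optimality.

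The model has since been extended to soft margins and kernels, as surveyed in [12], and convex approximations have been proposed [6]. The methods of [7, 8] aim at the smallest pairwise margin, but measure it by the reciprocal norm of a weight difference, which is the functional margin of [11]. To our knowledge, these works neither remove the two assumptions nor bound the work needed to reach Pareto optimality.

We obtain three improvements. First, we give a finite method with no parameters (Theorem 4.3). Under either assumption it solves the original model exactly with at most $2k-3$ SOCP problems, although there are $k(k-1)/2$ objectives. On arbitrary separable data it solves the closure of the model, which consists of classifiers with several layers. Secondly, we give an approximation method with polynomial bit complexity (Theorem 4.7). Thirdly, we show that the closedness assumption, expected in [11] to hold for almost all data, fails on an open set, and that the existence of a Pareto optimal solution is NP-hard to decide (Theorems 5.2 and 5.5).

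Several ideas come from elsewhere. Successive ε-constraint problems, one for each objective, are a standard tool [3], and normalizing a denominator goes back to Charnes and Cooper [1]. Inserting each class through two pairs is the Henneberg construction of rigidity theory, which also gives the number $2k-3$ for bearing rigidity [14]. Our layers are modeled on the treatment of colliding points by Fulton and MacPherson [4], and hierarchical margin classifiers are well known [13]. The hardness proof follows the idea that a linear program with one parameter can run through all candidate solutions of a combinatorial problem, used by Disser and Skutella [2]; see also Sugishita and Carvalho [9]. It generates the candidates with the iterated tent map, familiar from [10].

Section 2 recalls the model, and Section 3 describes its closure. Section 4 derives the two methods. Section 5 treats data without Pareto optimal solutions, and Section 6 concludes.

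## 2 Multiclass Classification

### 2.1 Multiobjective Model

Let $K=\{1,\dots,k\}$, $k\ge2$, and let $X_p\subset\mathbb R^n$ be the finite nonempty set of patterns of class $p$. Let $R\ge1$ be an integer bounding the norms of all patterns. For an affine function $h$ with gradient $\nabla h$, define

$$
\sigma_{pq}(h):=\min\Big\{\min_{x\in X_p}h(x),\ \min_{x\in X_q}(-h(x))\Big\},\qquad
d_{pq}(h):=\frac{\sigma_{pq}(h)}{\|\nabla h\|}\quad(\nabla h\ne0).
$$

The function $\sigma_{pq}$ is continuous, positively homogeneous and superadditive, and $d_{pq}(h)\le R$.

A classifier is a tuple $f=(f_p)_{p\in K}$ of affine functions. We write $f_{pq}:=f_p-f_q$ and call $f$ *feasible* if $\sigma_{pq}(f_{pq})>0$ for all $p\ne q$. Its *geometric margins* are $d_{pq}(f):=d_{pq}(f_{pq})$. They form a vector $d(f)$ indexed by unordered pairs. The model of [11] is

$$
\text{(M1)}\qquad \max_f\ d(f)\quad\text{s.t. } f\text{ is feasible}.
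$$

The constraints are written in [11] as $\sigma_{pq}(f_{pq})\ge1$, which is equivalent by scaling. As there, we assume that the data are *separable*, that is, a feasible $f$ exists.

Inequalities between vectors are componentwise, and $\mathbf 1$ is the all-ones vector. A feasible $f$ is *Pareto optimal* if every feasible $f'$ with $d(f')\ge d(f)$ has $d(f')=d(f)$. Put

$$
Y^0:=\{\varepsilon>0\mid \varepsilon\le d(f)\text{ for some feasible }f\}.
$$

This is the set of objective vectors of the auxiliary model (M2) of [11]. For a starting vector $\bar\varepsilon\in Y^0$, the convergence theorem for IMB uses both of the following conditions.

**(A1)** For every $y\in Y^0$, the set $\{\varepsilon\in Y^0\mid\varepsilon\ge y\}$ is closed.

**(A2)** The ratios $\sigma_{pq}(f_{pq})/\sigma_{rs}(f_{rs})$ are bounded over all feasible $f$ with $d(f)\ge\bar\varepsilon$.

Condition (A1) is Assumption 3.5 of [11]. Condition (A2) follows from Assumption 4.2 of [11], which also requires the bound to be supplied to the method.

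### 2.2 Examples

**Example 1:** Let $X_1=\{(-1,0)\}$, $X_2=\{(1,0)\}$ and $X_3=\{(-1,2),(1,2)\}$. No margin exceeds $1$. The margins of $f=(-tx_1,\ tx_1,\ x_2-1)$ tend to $(1,1,1)$ as $t\downarrow0$. However, $d_{13}=d_{23}=1$ forces $f_{13}$ and $f_{23}$ to be multiples of $x_2-1$. Then so is $f_{12}$, which therefore cannot separate $X_1$ from $X_2$. Thus (A1) fails.

**Example 2:** Suppose that $k\ge3$ and that some affine $h$ is positive on $X_1$ and negative on all other classes. Replace $f_1$ by $f_1+th$ in a feasible $f$. As $t\to\infty$, the margins have positive limits, while $\sigma_{12}(f_{12})/\sigma_{23}(f_{23})\to\infty$. Thus (A2) fails for all small $\bar\varepsilon$.

In Example 1, the limiting margins belong to a natural classifier: test the sign of $x_2-1$ first, and then the sign of $x_1$. The next section adds such classifiers to the model.

## 3 Layered Model Maximizing Geometric Margins

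We consider tuples indexed by subsets $S\subseteq K$. We write $g\sim g'$ if $g_{pq}=g'_{pq}$ for all $p,q$, and call $g$ *trivial* if $g\sim0$. The *blocks* of $g$ are the maximal sets of classes on which its components coincide.

A *layered classifier* on $S$ is a finite sequence $F=(f^1,\dots,f^\ell)$ of tuples. It assigns $x$ to a class for which $(f^1_p(x),\dots,f^\ell_p(x))$ is lexicographically largest. Let $F_{pq}$ be the first nonzero function among $f^1_{pq},\dots,f^\ell_{pq}$, so that $F_{pq}=0$ is the discriminant hyperplane of $p$ and $q$. We call $F$ feasible if, for all $p\neq q$, the function $F_{pq}$ exists and $\sigma_{pq}(F_{pq})>0$. With $d_{pq}(F):=d_{pq}(F_{pq})$, we obtain

$$
\text{(ML)}\qquad \max_F\ d(F)\quad\text{s.t. } F\text{ is a feasible layered classifier on }K.
$$

Let $Y_S$ be the set of $\varepsilon>0$ such that $\varepsilon\le d(F)$ for some feasible $F$ on $S$, and let $Y:=Y_K$.

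Given a tuple $g$ and a layered classifier $F^B$ on each block $B$ of $g$, their *composition* consists of $g$ followed by the layers of all the $F^B$, each extended by zero outside $B$. Its function $F_{pq}$ equals $g_{pq}$ for classes in different blocks, and $F^B_{pq}$ for $p,q\in B$.

For a number $\alpha>0$ and a vector $\varepsilon>0$, define

$$
C_{pq}(\alpha):=\{h\mid\sigma_{pq}(h)\ge\alpha\|\nabla h\|\},\qquad
C_S(\varepsilon):=\{g\mid g_{pq}\in C_{pq}(\varepsilon_{pq}),\ p\ne q\in S\}.
$$

These are closed convex cones. A constant $h$ has $\sigma_{pq}(h)=-|h|$. Hence $C_{pq}(\alpha)$ consists of $0$ and the nonconstant $h$ with $d_{pq}(h)\ge\alpha$. We first show three lemmas on these cones.

**Lemma 3.1.** *Let $h,h'\in C_{pq}(\alpha)$ with $h\ne0$. If $\sigma_{pq}(h+h')=\alpha\|\nabla(h+h')\|$, then $h'=\beta h$ for some $\beta\ge0$.*

*Proof.* Choose a pattern $x$ attaining the minimum in $\sigma_{pq}(h+h')$, say $x\in X_p$; the other case is symmetric. Then

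$$
\alpha\|\nabla h+\nabla h'\|=h(x)+h'(x)\ge\alpha\|\nabla h\|+\alpha\|\nabla h'\|.
$$

Equality holds in the triangle inequality, so $\nabla h'=\beta\nabla h$ with $\beta\ge0$. Moreover $h(x)=\alpha\|\nabla h\|$ and $h'(x)=\alpha\|\nabla h'\|=\beta h(x)$. Hence $h'=\beta h$. □

**Lemma 3.2.** *If $g\in C_S(\varepsilon)$ and $g_p,g_q,g_r$ are distinct, then $g_{pq}$ and $g_{rq}$ are linearly independent.*

*Proof.* Otherwise one of the three functions is a convex combination of the other two. This is impossible, because it exceeds both of them at a pattern of its own class. □

We say that a pair $\{p,q\}$ is *fixed* in $C_S(\varepsilon)$ if all $g_{pq}$ with $g\in C_S(\varepsilon)$ are nonnegative multiples of one function, possibly zero.

**Lemma 3.3.** *Suppose that all three pairs in $\{p,q,r\}$ are fixed in $C_S(\varepsilon)$. If $g,g^*\in C_S(\varepsilon)$, $g^*_{pq}\ne0$ and $g_{pq}=\beta g^*_{pq}$ with $\beta\ge0$, then $g_{rq}=\beta g^*_{rq}$.*

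*Proof.* Let $\tilde g=g+g^*$, so that $\tilde g_{pq}\ne0$. If $\tilde g_{rq}=0$, then $g_{rq}=g^*_{rq}=0$. If $\tilde g_{pr}=0$, then $g_r=g_p$ and $g^*_r=g^*_p$. The claim holds in both cases.

Otherwise we can write $g^*_{pq}=\alpha_1\tilde g_{pq}$, $g^*_{rq}=\alpha_2\tilde g_{rq}$ and $g^*_{pr}=\alpha_3\tilde g_{pr}$. Then

$$
\alpha_1\tilde g_{pq}-\alpha_2\tilde g_{rq}=\alpha_3(\tilde g_{pq}-\tilde g_{rq}).
$$

Lemma 3.2 gives $\alpha_2=\alpha_1=1/(1+\beta)$, which proves the claim. □

Next, we show that (ML) is the closure of (M1).

**Lemma 3.4.**

(i) *A vector $\varepsilon>0$ lies in $Y_S$ if and only if $C_T(\varepsilon)$ contains a nontrivial tuple for every $T\subseteq S$ with $|T|\ge2$.*

(ii) *$Y_S$ is closed relative to the positive orthant.*

(iii) *If $F$ is feasible, then $f(t)=\sum_jt^jf^j$ is feasible for small $t>0$, and $d(f(t))\to d(F)$ as $t\downarrow0$.*

(iv) *Condition (A1) holds if and only if $Y^0=Y$.*

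*Proof.* (i) If $d(F)\ge\varepsilon$, then the first layer of $F$ which is nontrivial on $T$ restricts to an element of $C_T(\varepsilon)$. Conversely, take a nontrivial $g\in C_S(\varepsilon)$ and compose it with classifiers on its blocks, obtained by induction on $|S|$.

(ii) Let $\varepsilon^j\in Y_S$ converge to $\varepsilon>0$. For each $T$, choose a nontrivial $g^j\in C_T(\varepsilon^j)$ whose first component is zero and whose coefficient vector has norm one. An accumulation point is a nontrivial element of $C_T(\varepsilon)$, so (i) applies.

(iii) If $F_{pq}$ comes from layer $j$, then $t^{-j}f_{pq}(t)\to F_{pq}$.

(iv) If $Y^0=Y$, then (ii) gives (A1). Conversely, let $\varepsilon\in Y$. By (iii), $t\varepsilon\in Y^0$ for $0<t<1$. Thus (A1) with $y=\varepsilon/2$ gives $\varepsilon\in Y^0$. □

Passing to the closure loses no Pareto optimal solution, as the following theorem shows.

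**Theorem 3.5.** *For a feasible $f$, the following are equivalent.*

(a) *$f$ is Pareto optimal for* (M1).

(b) *Every $g\in C_K(d(f))$ satisfies $g\sim\beta f$ for some $\beta\ge0$.*

(c) *$f$ is Pareto optimal for* (ML).

*Proof.* Assume (a), and let $g\in C_K(d(f))$. Then $f+g$ is feasible and $d(f+g)\ge d(f)$, so equality holds. Lemma 3.1 gives $g_{pq}=\beta_{pq}f_{pq}$ with $\beta_{pq}\ge0$. Thus all pairs are fixed, and by Lemma 3.3 the factors of any two pairs with a common class agree. This proves (b).

Assume (b), and let $d(F)\ge d(f)$. The first nontrivial layer $g$ of $F$ lies in $C_K(d(f))$, so $g\sim\beta f$ with $\beta>0$. Hence $d(F)=d(f)$, which proves (c). Clearly (c) implies (a). □

## 4 Single-objective Models

### 4.1 Finite Method Based on SOCP Models

For $\varepsilon\in Y_S$ and $r\ne s\in S$, consider the following SOCP problem in the numbers $\tau_{pq}$ and the coefficients of $g=(g_p)_{p\in S}$:

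$$
(\mathrm P_{rs})\qquad
\begin{array}{ll}
\max\limits_{g,\tau}&\tau_{rs}\\
\text{s.t.}&\|\nabla g_{rs}\|\le1,\\
&\varepsilon_{pq}\|\nabla g_{pq}\|\le\tau_{pq}=\tau_{qp},\quad p\ne q\in S,\\
&g_{pq}(x)\ge\tau_{pq},\quad x\in X_p,\ p\ne q\in S.
\end{array}
$$

Its size is of the same order as that of the problems in [11], and its optimal value $v$ lies in $[0,R]$. By solving it we mean obtaining $v$ exactly, together with an optimal solution if there is one.

To *raise* the pair $\{r,s\}$ is to solve $(\mathrm P_{rs})$ and replace $\varepsilon_{rs}$ by $\max\{\varepsilon_{rs},v\}$. The raise is *successful* if $v$ is positive and attained.

**Lemma 4.1.** *Let $\varepsilon'$ be obtained from $\varepsilon\in Y_S$ by raising $\{r,s\}$. Then $\varepsilon'\in Y_S$, and $\{r,s\}$ is fixed in $C_S(\varepsilon')$. If the raise is successful, every optimal $g^*$ lies in $C_S(\varepsilon')$ and has $g^*_{rs}\ne0$. Otherwise $g_{rs}=0$ for all $g\in C_S(\varepsilon')$.*

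*Proof.* If $g_{rs}=0$ throughout $C_S(\varepsilon)$, then $v=0$ and the claims are clear. Otherwise

$$
v=\sup\{d_{rs}(g_{rs})\mid g\in C_S(\varepsilon),\ g_{rs}\ne0\}\ge\varepsilon_{rs}.
$$

Take a feasible $F$ with $d(F)\ge\varepsilon$, and put such a $g$ in front of its layers. The result has margins at least $\varepsilon$, and its margin for $\{r,s\}$ is $d_{rs}(g_{rs})$. Lemma 3.4 (ii) gives $\varepsilon'\in Y_S$.

Every $g\in C_S(\varepsilon')$ satisfies $\sigma_{rs}(g_{rs})=v\|\nabla g_{rs}\|$. Applying this to the sum of two elements and using Lemma 3.1, we see that $\{r,s\}$ is fixed. Finally, the optimal $g$ are exactly the elements of $C_S(\varepsilon')$ with $\|\nabla g_{rs}\|=1$. This proves the remaining claims. □

We now insert the classes one at a time, raising at most two pairs for each.

**Finite method by insertion of classes: FMI$(S,\varepsilon)$**

**Step 0.** If $|S|=1$, return the empty sequence. Otherwise choose $s\in S$, and set $T:=\{s\}$ and $\phi_s:=0$.

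**Step 1.** Choose $p\in S\setminus T$. If some $r\in T$ has $\phi_r\ne\phi_s$, raise $\{p,r\}$ for one such $r$.

**Step 2.** Raise $\{p,s\}$. If this is successful with solution $g^*$, let $\phi$ be the restriction of $g^*$ to $T\cup\{p\}$. Otherwise set $\phi_p:=\phi_s$. Add $p$ to $T$. If $T\ne S$, go to Step 1.

**Step 3.** For each block $B$ of $\phi$, compute $F^B:=\mathrm{FMI}(B,\varepsilon|_B)$. Return the composition of $\phi$ and the $F^B$.

Note that every raise in Steps 1 and 2 uses the constraints of the whole set $S$.

**Lemma 4.2.** *Suppose that the input vector lies in $Y_S$. When Step 3 is reached, $\varepsilon\in Y_S$, the tuple $\phi$ is nontrivial, and*

$$
C_S(\varepsilon)=\{g\mid g\sim\beta\phi\text{ for some }\beta\ge0\}.
$$

*Proof.* By Lemma 4.1, $\varepsilon$ stays in $Y_S$. The cone $C_S(\varepsilon)$ can only shrink, so fixed pairs remain fixed. We show that the following property is maintained:

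$$
\text{every }g\in C_S(\varepsilon)\text{ satisfies }g|_T\sim\beta\phi\text{ for some }\beta\ge0.\tag{4.1}
$$

It holds after Step 0. Consider the insertion of $p$, and let $T,\phi$ denote the values before it. If the raise in Step 2 is unsuccessful, then $g_p=g_s$ throughout the new cone, and (4.1) is preserved.

Suppose that it is successful, and let $g$ lie in the new cone. By Lemma 4.1, $g_{ps}=\beta g^*_{ps}$ for some $\beta\ge0$. We must show that $g|_T\sim\beta g^*|_T$. If $\phi$ is trivial, both sides are trivial by (4.1).

Otherwise $\{r,s\}$ is fixed by (4.1), and $\{p,r\}$ and $\{p,s\}$ are fixed by Lemma 4.1. Lemma 3.3 gives $g_{rs}=\beta g^*_{rs}$. Write $g|_T\sim t\phi$ and $g^*|_T\sim t^*\phi$. Since $\phi_{rs}\ne0$, we obtain $t=\beta t^*$, as required.

At Step 3 we have $T=S$, and the cone has a nontrivial element by Lemma 3.4 (i). Hence (4.1) shows that $\phi$ is nontrivial and belongs to the cone. □

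We can now prove the main theorem.

**Theorem 4.3.** *Let the data be separable and let $\bar\varepsilon\in Y^0$.*

(i) *FMI$(K,\bar\varepsilon)$ solves at most $(k-1)^2$ SOCP problems and returns a Pareto optimal solution $F$ of* (ML) *with $d(F)\ge\bar\varepsilon$.*

(ii) *If (A1) or (A2) holds, it solves at most $2k-3$ SOCP problems, each of which attains its optimum. The output then has a single layer and is Pareto optimal for* (M1).

*Proof.* (i) We prove the corresponding statement for every $S$ and every input in $Y_S$, by induction on $m=|S|$. The case $m=1$ is trivial.

Let $\varepsilon$ be the vector at Step 3, which is at least the input. By Lemma 4.2 the blocks $B$ are proper subsets of $S$, and $\varepsilon|_B\in Y_B$. Since $\phi\in C_S(\varepsilon)$, the induction hypothesis shows that $F$ is feasible and $d(F)\ge\varepsilon$.

Let $d(F')\ge d(F)$. The first nontrivial layer $g$ of $F'$ lies in $C_S(\varepsilon)$, so $g\sim\beta\phi$ with $\beta>0$. Thus $F'$ and $F$ have equal margins between different blocks. Within a block $B$ they have equal margins by the Pareto optimality of $F^B$. Hence $F$ is Pareto optimal.

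The first insertion needs one SOCP problem and each later one at most two, which makes at most $2m-3$. There are at least two blocks, so $\sum_B(|B|-1)\le m-2$. The total is therefore at most

$$
2m-3+\sum_B(|B|-1)^2\le2m-3+(m-2)^2=(m-1)^2.
$$

(ii) We claim that every $\varepsilon\in Y$ with $\varepsilon\ge\bar\varepsilon$ lies in $Y^0$. Under (A1) this is Lemma 3.4 (iv). Under (A2), take a nontrivial $g\in C_K(\varepsilon)$, say with $g_{pq}\ne0$, and a feasible $\bar f$ with $d(\bar f)\ge\bar\varepsilon$. For all $t\ge0$, the tuple $\bar f+tg$ is feasible with margins at least $\bar\varepsilon$, and its value of $\sigma_{pq}$ tends to infinity with $t$. If some $g_{rs}$ were zero, its value of $\sigma_{rs}$ would be constant, contrary to (A2). Hence $g$ is feasible, and the claim follows.

Thus $C_K(\varepsilon)$ contains a feasible tuple after every raise. By Lemma 4.1 all raises are successful, and by Lemma 4.2 the final $\phi$ is feasible. Its blocks are singletons, so the method stops with $F=(\phi)$. □

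By Theorem 3.5, every Pareto optimal solution of (M1) is the output for some starting vector, up to scaling and $\sim$. The next proposition shows that $2k-3$ cannot be lowered for methods which maximize one margin after another and accept any solution of the last problem.

**Proposition 4.4.** *Let $n=1$ and $X_p=\{p\}$. Let $E$ be a set of at most $2k-4$ pairs, and let $0<\bar\varepsilon_{pq}<|p-q|/2$ for all pairs. Then some feasible $f$ with $d(f)\ge\bar\varepsilon$ maximizes every margin in $E$ and is not Pareto optimal.*

*Proof.* The classifier $f^*_p(x)=2px-p^2$ attains the largest possible margin $|p-q|/2$ for every pair. The equations $f_{pq}((p+q)/2)=0$, $\{p,q\}\in E$, define a linear space of dimension at least $4$ containing $f^*$. The tuples $g\sim\beta f^*$, $\beta\in\mathbb R$, form a space of dimension $3$.

Choose $f$ near $f^*$ in the first space but not in the second. It is feasible, satisfies $d(f)\ge\bar\varepsilon$, and maximizes the margins in $E$. Theorem 3.5 applied to $f^*$ gives $d(f)\ne d(f^*)$, so $f^*$ dominates $f$. □

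### 4.2 Polynomial-time Method Based on Bisection

Theorem 4.3 counts exact solutions of SOCP problems. We now consider rational data and bit complexity. For $0<\eta\le\min\varepsilon_{pq}$, put

$$
\rho_{pq}(h):=\sigma_{pq}(h)-(\varepsilon_{pq}-\eta)\|\nabla h\|,\qquad
\|h\|_*:=|h(0)|+2R\|\nabla h\|,\qquad \Lambda:=10Rk/\eta.
$$

The following bound takes the place of (A2).

**Lemma 4.5.** *If $\varepsilon\in Y$, there is an $f$ with $\rho_{pq}(f_{pq})\ge1$ for all pairs and $\|f_p\|_*\le\Lambda^k$ for all $p$.*

*Proof.* Since $\eta\le\varepsilon_{pq}\le R$, the function $\rho_{pq}$ is superadditive and $\rho_{pq}(h)\ge-\|h\|_*$. We construct $f$ on each $S\subseteq K$, with bound $\Lambda^{|S|}$, by induction. For $|S|=1$, take zero.

For $|S|\ge2$, take a nontrivial $g\in C_S(\varepsilon)$ with one component zero and $\max_p\|\nabla g_p\|=1$. Each nonzero $g_p$ vanishes somewhere on a segment between two patterns, so $\|g_p\|_*\le3R$. The numbers $\|\nabla g_p\|$ include $0$ and $1$. Hence $S$ splits into two nonempty parts with $\|\nabla g_{pq}\|\ge1/k$ whenever $p,q$ lie in different parts.

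Join the tuples already constructed on the two parts into $f'$, so that $\|f'_p\|_*\le A:=\Lambda^{|S|-1}$. Set $f=f'+(3Ak/\eta)g$. Since $\rho_{pq}(g_{pq})\ge\eta\|\nabla g_{pq}\|$, the inequalities within each part are preserved. Between the parts, $\rho_{pq}(f_{pq})\ge-2A+3A\ge1$. Finally, $\|f_p\|_*\le A+9RAk/\eta\le\Lambda A$. □

We use the central-cut ellipsoid method [5, Theorem 3.2.1] in the following form. Let $Q$ be a closed convex subset of a ball of given rational radius about the origin, and let $v>0$ be rational. The method queries rational points. If each query is answered by a rational linear inequality valid on $Q$ and violated at that point, it ends with an ellipsoid of volume at most $v$ containing $Q$. It runs in oracle-polynomial time in the dimension and the encoding lengths of the radius and $v$.

**Lemma 4.6.** *Given rational $\varepsilon$ and $0<\eta\le\min\varepsilon_{pq}$, one can in polynomial time either find a feasible $f$ with $d(f)\ge\varepsilon-\eta\mathbf1$ or conclude that $\varepsilon\notin Y$.*

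*Proof.* Let $Q$ be the set of tuples with coefficient norm at most $k\Lambda^k+1$ and with $\rho_{pq}(f_{pq})\ge1/2$ for all pairs. The norm $\|h\|_*$ lies between the Euclidean norm of the coefficients of $h$ and $3R$ times that norm. Hence, if $\varepsilon\in Y$, Lemma 4.5 shows that $Q$ contains a ball of radius $1/(12R)$. Run the ellipsoid method with $v$ of polynomial length below the volume of this ball.

At a query $f$, test exactly, by squaring, whether all $\rho_{pq}(f_{pq})$ are positive. If so, return $f$. Otherwise $f_{pq}(x)\le\alpha\|\nabla f_{pq}\|$ for some $p\neq q$ and $x\in X_p$, where $\alpha=\varepsilon_{pq}-\eta$. Compute a rational $u$ with $\|u\|\le1$ and $\alpha u^\top\nabla f_{pq}>\alpha\|\nabla f_{pq}\|-1/2$. The inequality

$$
g_{pq}(x)-\alpha u^\top\nabla g_{pq}\ge1/2
$$

holds for all $g\in Q$ and fails at $f$, so it answers the query. If no tuple is ever returned, the volume bound gives $\varepsilon\notin Y$. □

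**Theorem 4.7.** *Given rational data, a rational feasible $\bar f$ and $\delta\in(0,1)$, one can compute a feasible $f$ with $d(f)\ge d(\bar f)-\delta\mathbf1$ such that every feasible layered $F$ with $d(F)\ge d(f)$ satisfies*

$$
d(F)\le d(f)+\delta\mathbf1.
$$

*The time is polynomial in the input size and $\log(1/\delta)$. In particular, $d(f)$ is within $\delta$, in every component, of the margins of a Pareto optimal solution of* (ML), *and of one of* (M1) *if (A1) holds.*

*Proof.* We maintain a feasible $f$ and rational $y>0$, $\eta>0$ with $d(f)\ge y+\eta\mathbf1$. Initially $f=\bar f$ and $y\ge d(\bar f)-\delta\mathbf1$. Such $y,\eta$ of polynomial length can be computed, because each $d_{pq}(\bar f)^2$ is a positive rational of polynomial length.

We treat each pair once. Let $e$ be its unit vector and put $z(t,s):=y+t\mathbf1+se$. Starting from $(t_0,t_1,s_0,s_1)=(0,\eta,0,R)$, we keep $t_0<t_1$ and $s_0<s_1$ with

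$$
d(f)\ge z(t_1,s_0),\qquad z(t_0,s_1)\notin Y.\tag{4.2}
$$

In one round, let $t,s$ be the midpoints of the two intervals. Apply Lemma 4.6 to $z(t,s)$ with tolerance $\eta'=(t_1-t_0)/4$. If a tuple is returned, take it as $f$ and set $(t_1,s_0):=(t-\eta',s)$. Otherwise set $(t_0,s_1):=(t,s)$. Either update preserves (4.2) and halves $s_1-s_0$.

After $\lceil\log_2(R/\delta)\rceil$ rounds, set $y:=z(t_0,s_0)$ and $\eta:=t_1-t_0$. Then $d(f)\ge y+\eta\mathbf1$ and $y+\delta e\notin Y$. Since $y$ never decreases, the latter property persists while the other pairs are treated.

At the end, $d(F)\ge d(f)\ge y$ therefore implies $d_{pq}(F)<y_{pq}+\delta$ for every pair. Each round multiplies the common denominator of the queried numbers by at most $4$, so all queries have polynomial length. The last assertion follows from Theorem 4.3 with $\bar\varepsilon=d(f)$. □

## 5 Examples without Pareto Optimal Solutions

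In this section, we show that (ML) cannot be replaced by (M1) in Theorem 4.3 (i). Throughout, $k=3$. For a feasible $f$ and $j=1,2$, we write $d_j:=d_{j3}(f)$ and $G_j:=f_{j3}/\|\nabla f_{j3}\|$.

**Lemma 5.1.** *Let $f$ be feasible.*

(i) *If some affine $G$ has $d_{13}(G)\ge d_1$ and $d_{23}(G)\ge d_2$, then $f$ is not Pareto optimal for* (M1).

(ii) *If $x\in X_2$ and $f_{21}(x-d_2\nabla G_1)\le0$, then $G_1(x)\ge d_2$.*

*Proof.* (i) The tuple $(G,G,0)$ lies in $C_K(d(f))$ and violates Theorem 3.5 (b).

(ii) Let $z=x-d_2\nabla G_1$. Then $G_2(z)\ge G_2(x)-d_2\ge0$. Thus $f_{13}(z)=f_{23}(z)-f_{21}(z)\ge0$, and $G_1(x)=G_1(z)+d_2\ge d_2$. □

### 5.1 An Open Set of Data

**Theorem 5.2.** *Let $X_1=\{a\}$, $X_2=\{b,c\}$ and $X_3=\{o\}$, where $a,b,c,o\in\mathbb R^2$ are any points sufficiently close to $(1,1)$, $(0,0)$, $(2,3)$ and $(0,-100)$, respectively. Then the data are separable, and* (M1) *has no Pareto optimal solution.*

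*Proof.* The function $G^0=x_2+50$ has $d_{13}(G^0),d_{23}(G^0)>49.9$. Since $a\notin[b,c]$, some affine $h$ has $\sigma_{21}(h)>0$. The layers $(G^0,G^0,0)$ and $(0,h,0)$ give separability by Lemma 3.4 (iii).

Let $f$ be feasible. We look for a $G$ as in Lemma 5.1 (i). If $\max\{d_1,d_2\}\le49.9$, take $G^0$. Otherwise let $G=G_2$ if $d_2\ge d_1$ and $G=G_1$ if $d_1>d_2$, and put $u=\nabla G$.

We have $G(o)\le-\max\{d_1,d_2\}$, and $u^\top(x-o)>99.8$ for $x=a$ or $x=b$. As $\|x-o-(0,100)\|<1.5$, it follows that $u_2>0.98$ and $|u_1|<0.2$. Consequently,

$$
0<G(a)-G(b)<2,\qquad G(c)>G(b).
$$

If $d_2\ge d_1$, these inequalities show that $G$ is as required.

If $d_1>d_2$, it remains to prove $G(b)\ge d_2$. This is clear if $d_2\le40$. Otherwise let $z=b-d_2u$. The vector $v=(z-a)/d_2$ lies in the rectangle $|v_1|\le1/4$, $-1.1\le v_2\le-0.9$. For the unperturbed points,

$$
v=(2v_1-v_2)(a-b)+(v_1-v_2)(a-c),
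$$

and both coefficients are at least $0.4$ on this rectangle. By compactness, after a small perturbation of the points every $v$ in the rectangle is still a positive combination of $a-b$ and $a-c$. The function $f_{21}$ is negative at $a$ and positive at $b$ and $c$, so $f_{21}(z)<0$. Lemma 5.1 (ii) gives $G(b)\ge d_2$. □

By Theorem 4.3 (ii), both (A1) and (A2) fail on this open set.

### 5.2 Data Encoding a Boolean Formula

Consider a formula in conjunctive normal form with $\nu\ge1$ variables and $\mu\ge1$ nonempty clauses. Set

$$
N=\nu+\mu+1,\qquad L=5^N,\qquad M=10^5NL,\qquad \theta=(0,5^{N-2},5^{N-3},\dots,1)\in\mathbb R^N.
$$

Note that $\|\theta\|_1<L/20$. For $\xi\in\mathbb R^N$, give the $j$-th variable the value $\xi_j$ and its negation the value $-\xi_j$. Define

$$
\begin{aligned}
\psi_j(\xi)&=2|\xi_{j-1}|-1, &&2\le j\le\nu,\\
\psi_{\nu+i}(\xi)&=\text{the largest value of a literal in clause }i, &&1\le i\le\mu,\\
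\psi_N(\xi)&=\max_{1\le i\le\mu}(-\xi_{\nu+i}).
\end{aligned}
$$

Each $\psi_j$ depends only on earlier coordinates. Thus $\Xi_1(\lambda)=\lambda$ and $\Xi_j=\psi_j(\Xi)$ define a curve $\Xi:[-1,1]\to[-1,1]^N$, and $\Xi_j$ is $2^{j-1}$-Lipschitz. Put

$$
V(\xi)=\max\Big\{0,\ \|\xi\|_\infty-1,\ \max_{j\ge2}(\psi_j(\xi)-\xi_j)\Big\},\qquad P(\xi)=\theta^\top\xi+MV(\xi).
$$

The function $V$ vanishes on the curve.

**Lemma 5.3.**

(i) *The formula is satisfiable if and only if $\Xi_N(\lambda)<0$ for some $\lambda$.*

(ii) *For $\xi\in\mathbb R^N$, let $\lambda$ be the point of $[-1,1]$ nearest to $\xi_1$, and let $\Delta=\xi-\Xi(\lambda)$. Then*

$$
P(\xi)-P(\Xi(\lambda))\ge\|\Delta\|_1+L|\Delta_1|.
$$

*Proof.* (i) We have $\Xi_N<0$ exactly when every clause has a literal of positive value, and in that case the signs of $\Xi_1,\dots,\Xi_\nu$ give a satisfying assignment. Conversely, every pattern of strict signs occurs on the curve: choose $\xi_\nu=\pm1/2$ and then, successively, $\xi_{j-1}=\pm(1+\xi_j)/2$.

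(ii) Write $V=V(\xi)$. Then $|\Delta_1|\le V$. For $j\ge2$,

$$
\Delta_j\ge\psi_j(\xi)-V-\psi_j(\Xi(\lambda))\ge-3V-2\sum_{2\le i<j}|\Delta_i|,
$$

and hence $\Delta_j\ge|\Delta_j|-6V-4\sum_{2\le i<j}|\Delta_i|$. Multiply by $\theta_j$ and sum. Since $\theta_i-4\sum_{j>i}\theta_j=1$ for $i\ge2$, we obtain

$$
\theta^\top\Delta\ge\sum_{j\ge2}|\Delta_j|-6\|\theta\|_1V.
$$

The claim follows from $M-6\|\theta\|_1\ge L+1$. □

Expanding the maxima writes $V(\xi)=\max_i(\alpha_i+\beta^{i\top}\xi)$ with polynomially many affine pieces. We construct data in $\mathbb R\times\mathbb R^N$, with basis $e_0,\dots,e_N$. Let

$$
a=2.01e_0+Le_1,\qquad b=2e_0-Le_1,\qquad c=b+\tfrac12e_N,\qquad
\Phi=\{b-e_0\pm\tfrac1{10}e_j\mid0\le j\le N\},
$$

and

$$
X_1=\{a\},\qquad X_2=\{b,c\}\cup(2a-\Phi),\qquad X_3=\{(\alpha_i,\theta+M\beta^i)\}_i.\tag{5.1}
$$

These data can be computed in polynomial time. The set $X_3$ contains $(0,\theta)$ and $(-1,\theta)\pm Me_j$ for $j\ge1$, and $\max_{x\in X_3}(M,\xi)^\top x=P(\xi)$.

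For a unit vector $u$, define

$$
\gamma(u,x):=u^\top x-\max_{x'\in X_3}u^\top x'.
$$

An affine $G$ with gradient $u$ satisfies $G(x)=\gamma(u,x)+\max_{X_3}G$. We call $u$ *admissible* if $\gamma(u,a)>0$ or $\gamma(u,b)>0$. Let $u(\lambda)$ be the unit vector in the direction $(M,\Xi(\lambda))$.

**Lemma 5.4.**

(i) *Every admissible $u$ satisfies $u_0>0$, $\gamma(u,b)<2.001$ and*

$$
0<u^\top(a-b)<0.02,\qquad u^\top x>u^\top a\quad(x\in2a-\Phi).\tag{5.2}
$$

*Moreover, $b-tu\in\operatorname{conv}\Phi$ whenever $|t-1|\le0.03$.*

(ii) *For $x\in\{a,b,c\}$ we have $|\gamma(u(\lambda),x)-x_0|<0.001$. In particular, $u(\lambda)$ is admissible.*

(iii) *For every admissible $u$ there is a $\lambda$ with $\gamma(u(\lambda),x)\ge\gamma(u,x)$ for all $x\in\{a,b,c\}$.*

(iv) *The function $\gamma(u(\lambda),a)$ is strictly increasing in $\lambda$, and $\gamma(u(\lambda),c)$ is strictly decreasing.*

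*Proof.* (i) Let $\kappa=\max_{j\ge1}|u_j|$, and let $x\in\{a,b\}$ have $\gamma(u,x)>0$. Comparing $x$ with the points $(-1,\theta)\pm Me_j$ gives $(x_0+1)u_0>(M-2L)\kappa$. Thus $u_0>0$, $\kappa<4/M$ and $\|u-e_0\|_1\le2N\kappa<0.001$.

Comparison with $(0,\theta)$ gives $\gamma(u,b)\le2+2L\kappa<2.001$. The inequalities (5.2) follow from

$$
u^\top(a-b)=0.01u_0+2Lu_1,\qquad u^\top(x-a)\ge u^\top(a-b)+u_0-0.1\quad(x\in2a-\Phi).
$$

Finally, $\|tu-e_0\|_1<0.1$, which gives the last claim.

(ii) Let $A_x(\xi)=(M,\xi)^\top x-P(\xi)$ and $B(\xi)=\|(M,\xi)\|$. If $u$ has direction $(M,\xi)$, then $\gamma(u,x)=A_x(\xi)/B(\xi)$. On the curve, $|A_x-Mx_0|\le2L$ and $M\le B\le M+1$. The error is therefore at most $(2L+3)/M<0.001$.

(iii) Since $u_0>0$, the vector $u$ has direction $(M,\xi)$ for some $\xi$. Take $\lambda$ and $\Delta$ from Lemma 5.3 (ii). That lemma and the convexity of $B$ give

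$$
A_x(\xi)\le A_x(\Xi(\lambda))-\tfrac12\|\Delta\|_1,\qquad B(\xi)\ge B(\Xi(\lambda))-\|\Delta\|_1/M.
$$

With $\hat\gamma=\gamma(u(\lambda),x)\in(0,3)$, we obtain $A_x(\xi)-\hat\gamma B(\xi)\le(3/M-1/2)\|\Delta\|_1\le0$.

(iv) Let $\lambda'=\lambda+s$ with $s>0$. Between $\Xi(\lambda)$ and $\Xi(\lambda')$, the function $P$ changes by at most $s\sum_{j\ge2}5^{N-j}2^{j-1}\le2Ls/15$. The term $\Xi_N/2$ changes by at most $2^{N-2}s$, and $B$ by at most $2^Ns/M\le s$. Therefore

$$
A_x(\Xi(\lambda'))-\gamma(u(\lambda),x)\,B(\Xi(\lambda'))
$$

differs from $Ls$ if $x=a$, and from $-Ls$ if $x=c$, by at most $(2L/15+2^{N-2}+3)s<Ls$. □

**Theorem 5.5.** *The data (5.1) are separable, and* (M1) *has a Pareto optimal solution for them if and only if the formula is satisfiable. Hence deciding whether* (M1) *has a Pareto optimal solution is NP-hard, even for separable rational data with three classes.*

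*Proof.* Define

$$
h(x)=x_0+x_N-1.2-0.41(x_1+L)/L.
$$

Then $h(a)=-0.01$, $h(b)=0.8$, $h(c)=1.3$, and $-0.3\le h\le-0.1$ on $\operatorname{conv}\Phi$. Thus $h\ge0.08$ on $2a-\Phi$, and $\sigma_{21}(h)>0$. By Lemma 5.4 (i) and (ii), a hyperplane with normal $u(0)$ strictly separates $X_1\cup X_2$ from $X_3$. Separability follows as in Theorem 5.2.

First, suppose that the formula is unsatisfiable, and let $f$ be feasible. The gradients of $G_1$ and $G_2$ are admissible. We claim that some $G$ with unit gradient satisfies

$$
\max_{X_3}G\le-\max\{d_1,d_2\},\qquad G(a)\ge d_1,\qquad G(b)\ge d_2.\tag{5.3}
$$

There are three cases.

- If $\max\{d_1,d_2\}\le0.99$, take the function with gradient $u(0)$ and $\max_{X_3}G=-1$.
- If $d_2\ge d_1$, take $G=G_2$ and use (5.2).
- If $d_1>\max\{d_2,0.99\}$, take $G=G_1$. By (5.2), $G(b)>0.97$, so we may assume $d_2>0.97$. Also $2d_2\le\gamma(\nabla G_2,b)<2.001$. Hence $b-d_2\nabla G_1\in\operatorname{conv}\Phi$. For $z\in\Phi$ we have $f_{21}(z)=2f_{21}(a)-f_{21}(2a-z)<0$. Lemma 5.1 (ii) gives $G(b)\ge d_2$.

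By Lemma 5.4 (iii), we can replace the gradient of $G$ by some $u(\lambda)$, keeping $\max_{X_3}G$ unchanged, without losing (5.3). Unsatisfiability gives $\Xi_N(\lambda)\ge0$, so $G(c)\ge G(b)$. By (5.2), $G>G(b)$ on $2a-\Phi$. Thus $d_{13}(G)\ge d_1$ and $d_{23}(G)\ge d_2$, and $f$ is not Pareto optimal by Lemma 5.1 (i).

Secondly, suppose that the formula is satisfiable, and choose $\lambda$ with $\Xi_N(\lambda)<0$. Let $u=u(\lambda)$ and

$$
m_1=\gamma(u,a)/2,\qquad m_2=\gamma(u,c)-m_1.
$$

By Lemma 5.4 (ii), $0.99<m_2<1<m_1$. Let $G$ have gradient $u$ and $\max_{X_3}G=-m_1$. Then $d_{13}(G)=m_1$. Since $G(c)<G(b)$, (5.2) shows that $d_{23}(G)=m_2$ and that $c$ is the only pattern attaining the minimum in $\sigma_{23}(G)$.

For small $t>0$, the tuple $f^t=(G,G+th,0)$ is therefore feasible, with

$$
d_{13}(f^t)=m_1,\qquad d_{23}(f^t)=\frac{m_2+th(c)}{\|u+t\nabla h\|}.
$$

The derivative of the last expression at $t=0$ is

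$$
h(c-m_2u)=h(b-m_2u)+0.5\ge0.2,
$$

because $b-m_2u\in\operatorname{conv}\Phi$. Fix a small $t>0$ with $d_{23}(f^t)>m_2$. Theorem 4.3 gives a Pareto optimal solution $F$ of (ML) with $d(F)\ge d(f^t)$. Let $\phi$ be its first layer, which is nontrivial. We show that the components of $\phi$ are distinct.

- If $\phi_1=\phi_2$, the unit normal $u'$ of $\phi_{13}$ satisfies $\gamma(u',a)\ge2m_1=\gamma(u,a)$ and $\gamma(u',c)>m_1+m_2=\gamma(u,c)$. By Lemma 5.4 (iii), so does some $u(\lambda')$. Part (iv) then gives both $\lambda'\ge\lambda$ and $\lambda'<\lambda$, a contradiction.
- If $\phi_2=\phi_3$, the function $\phi_{13}/\|\nabla\phi_{13}\|$ exceeds $1$ at $a$ and is negative at $b$ and on $X_3$. This contradicts (5.2).
- If $\phi_1=\phi_3$, the function $\phi_{23}$ is positive at $b$ and negative at $a$ and on $X_3$. This also contradicts (5.2).

Hence $\phi$ is feasible and $d(\phi)=d(F)$, so $\phi$ is Pareto optimal for (M1). □

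## 6 Conclusion

In this paper, we have replaced the asymptotic guarantee of [11] by a finite one. Under either of its two assumptions, $2k-3$ SOCP problems give an exactly Pareto optimal solution, and this number is optimal for successive maximization of single margins. For all separable data, $(k-1)^2$ problems suffice in the layered model, whose Pareto optimal margins can also be approximated by ordinary classifiers in polynomial time.

We have also shown why layers are needed. The original model has no Pareto optimal solution on an open set of data, and existence is NP-hard to decide. Note that an output of FMI with several layers does not by itself show that (M1) has no Pareto optimal solution.

Our results are theoretical, and the generalization ability of the resulting classifiers remains to be tested. It is also open whether $O(k)$ SOCP problems suffice for (ML) on all separable data.
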